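# WHICH DISTANCES ADMIT AN UNIMPROVABLE TEST? THE EFFECT OF HIGH DIMENSION IN THE NORMAL TWO SAMPLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two $p$-variate normal samples with mean difference $\mu$, a common unknown covariance matrix $\Sigma$ and $n$ degrees of freedom, where $p/n\to y$. Bai and Saranadasa showed that the asymptotic powers of Hotelling's test and of their own test are governed by $\mu'g(\Sigma)\mu$, with $g(t)=1/t$ and $g(t)=1$ respectively. For $y\ne1$ we find all power functions of this form that can be attained and cannot be improved. Here the eigenvalues of $\Sigma$ stay away from zero and infinity. An improvement is a gain by a constant factor in the noncentrality, in every direction of $\mu$, on the Frobenius neighbourhoods of some covariance matrix. For $y<1$, an unimprovable test exists if and only if $g$ is operator decreasing in the sense of Löwner. We construct the test and prove a matching minimax bound over all tests. For $y>1$, only the power function of Bai and Saranadasa remains. As an example, for $y<1$ and the distance $\mu'\Sigma^{-s}\mu$, $0\le s\le1$, the best possible counterpart of Hotelling's loss factor $\sqrt{1-y}$ is ${}_2F_1(s,s;1;y)^{-1/2}$.

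*Key words and phrases:* Hardy space, Hotelling $T^2$ test, least favourable prior, minimax test, operator monotone function, power function.

## 1. Introduction

When the dimension is comparable with the sample size, an unknown covariance matrix may reduce the power of a test even in the limit. Let independent samples of sizes $N_1$ and $N_2$ come from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$. Put $N=N_1+N_2$, $n=N-2$ and $\theta=(N_1N_2/N)^{1/2}(\mu_1-\mu_2)$, and let $p/n\to y$. For testing $\theta=0$ at level $\alpha$, Bai and Saranadasa (1996) derived the asymptotic power functions

$$\Phi\Big(-\xi_\alpha+\sqrt{1-y}\,\frac{\theta'\Sigma^{-1}\theta}{\sqrt{2p}}\Big)\qquad\text{and}\qquad\Phi\Big(-\xi_\alpha+\frac{\theta'\theta}{\sqrt{2\,\mathrm{tr}\,\Sigma^2}}\Big),\tag{1.1}$$

where $\xi_\alpha=\Phi^{-1}(1-\alpha)$. The first belongs to Hotelling's test, for $y<1$. The second belongs to their own test and to that of Dempster (1958). The factor $\sqrt{1-y}$ was their example of the effect of high dimension (EHD).

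The two formulas measure the alternative by different distances. A comparison between them therefore does not tell us whether the EHD is due to the test or to the distance. They do have a common shape: the noncentrality is $\theta'g(\Sigma)\theta$, for a weight function $g$, divided by a functional of the spectrum of $\Sigma$. We ask which formulas of this shape are power functions of tests that cannot be improved.

The answer has an interpretation that does not mention testing. Call $g$ *operator decreasing* if $\Sigma_1\le\Sigma_2$ implies $g(\Sigma_1)\ge g(\Sigma_2)$ in every dimension. This says that adding independent noise to the data never increases the distance $\theta'g(\Sigma)\theta$. For normal data, spectra bounded away from zero and infinity, and improvement as defined in Section 2, we prove the following.

* If $y<1$, every operator decreasing $g$ has an unimprovable test. Its power function is explicit and is locally minimax among all tests, around every covariance matrix. Both formulas in (1.1) are special cases.
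* If $g$ is not operator decreasing, any test whose power has the above shape is asymptotically dominated by another test.
* If $y>1$, such a test is dominated whenever $g$ is not constant. The second formula in (1.1) is then the only unimprovable one.

Earlier optimality results are of three kinds. Giri and Kiefer (1964) proved that $T^2$ is locally minimax for fixed $n$ and $p$. Ramdas et al. (2015) and Blanchard and Fermanian (2021) give lower bounds for the Euclidean distance, respectively with the sharp constant for scalar $\Sigma$ and up to constants for general $\Sigma$. These bounds hold for known $\Sigma$, so they cannot show an EHD.

Results of the third kind optimize within a class of statistics. Li, Aue, Paul, Peng and Wang (2020) do so for the ridge statistics of Chen, Paul, Prentice and Wang (2011). Li, Aue and Paul (2020) and Robinson and Latimer (2025) allow nonlinear shrinkage. For strongly spiked $\Sigma$ and $n=o(p)$, Wang (2026) finds a loss of power for tests based on one nonnegative quadratic form, and gives conditions under which other tests avoid it. Our lower bound puts no restriction on the test, and for every nonconstant operator decreasing $g$ it shows a strict loss relative to known $\Sigma$. We know of no earlier classification of the kind above.

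The tests are constructed in Section 2. Section 3 proves the lower bound, by extending a prior of Kiefer and Schwartz (1965). Section 4 treats all other weights and gives the classification. Section 5 evaluates the EHD for the distances $\theta'\Sigma^{-s}\theta$. Some technical proofs are placed in the Appendix.

## 2. A Test for Every Operator Decreasing Weight

Throughout, $0<\alpha<1$ and $p/n\to y\in(0,\infty)$. Parameters and tests depend on $n$, and tests may be randomized. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $F^\Sigma$ for the empirical distribution of the eigenvalues of $\Sigma$. Let $\mathcal C(K)$ be the set of $\Sigma$ with all eigenvalues in $[1/K,K]$, and let

$$\mathcal N(\Sigma_0,K)=\{\Sigma\in\mathcal C(K):\ \|\Sigma-\Sigma_0\|_F\le K\}.$$

If $F^{\Sigma_0}\to H$, then $F^\Sigma\to H$ uniformly on $\mathcal N(\Sigma_0,K)$, by the Hoffman–Wielandt inequality.

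Dempster's orthogonal transformation turns the data into $N$ independent vectors. These are $X\sim N_p(\theta,\Sigma)$, residuals $Y_1,\dots,Y_n\sim N_p(0,\Sigma)$, and a multiple $Y_0$ of the grand mean, with covariance $\Sigma$. In our lower bounds we take $EY_0=0$, and $EY_0$ is suppressed in the notation $\beta(\theta,\Sigma)$ for a power function.

Let $g$ be positive and continuous on $(0,\infty)$. Let $\sigma$ be a positive functional of compactly supported distributions on $(0,\infty)$, weakly continuous on those supported in any given compact interval. Put

$$\eta=\frac{\theta'g(\Sigma)\theta}{\sqrt{2p}\;\sigma(F^\Sigma)}.\tag{2.1}$$

**Definition 2.1.** A test is *of type* $(g,\sigma)$ if, for every $K$, $\beta(\theta,\Sigma)-\Phi(-\xi_\alpha+\eta)\to0$ uniformly in $\theta\in R^p$ and $\Sigma\in\mathcal C(K)$.

**Definition 2.2.** Let $\Sigma_0$ be a sequence in some $\mathcal C(K_0)$. The type $(g,\sigma)$ is *improvable near* $\Sigma_0$ if there are $\varepsilon>0$ and a test such that, for every $K$,

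$$\beta(0,\Sigma)\le\alpha+o(1),\qquad\beta(\theta,\Sigma)\ge\Phi\big(-\xi_\alpha+(1+\varepsilon)\eta\big)-o(1),\tag{2.2}$$

uniformly in $\theta\in R^p$ and $\Sigma\in\mathcal N(\Sigma_0,K)$. A type, or a test of that type, is *unimprovable* if there is no such $\Sigma_0$.

The competitor in (2.2) may have any form, may depend on $\Sigma_0$, and need not be valid elsewhere. We use a neighbourhood because at a single $\Sigma_0$ the covariance matrix would be known. We ask for a gain in every direction because gains in exceptional directions are typically free in high dimension (Kock and Preinerstorfer (2019)).

By the theorem of Löwner (1934), in the form used by Kubo and Ando (1980) and applied to $g(1/t)$, the function $g$ is operator decreasing if and only if

$$g(t)=\int_{[0,1]}g_u(t)\,\nu(du),\qquad g_u(t)=\frac1{1-u+ut},\tag{2.3}$$

for a finite nonzero measure $\nu$. Note that $g_0(t)=1$ and $g_1(t)=1/t$. We shall refer to the following condition.

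**(M)** Either $y<1$ and $g$ is operator decreasing, or $y$ is arbitrary and $g$ is constant.

Define

$$A_F(u,v)=\int t^2g_u(t)g_v(t)\,dF(t),\qquad\Gamma_F(u,v)=\frac{A_F(u,v)}{1-yuvA_F(u,v)}$$

wherever the denominator is positive. This is always so when $y<1$, since $utg_u(t)\le1$. Under (M), put

$$\sigma_g^2(F)=\iint\Gamma_F(u,v)\,\nu(du)\,\nu(dv),\tag{2.4}$$

and write $\eta_g$ for (2.1) with $\sigma=\sigma_g$.

We now construct the test. Choose $n_0\to\infty$ with $n_0=o(n)$, and put $m=n-n_0$ and $W=\sum_{i\le m}Y_iY_i'$. Let $\hat G$ be a symmetric matrix computed from $W$. The *test based on* $\hat G$ rejects when $X'\hat GX$ exceeds the $\lfloor\alpha(n_0+1)\rfloor$th largest of the values $Y_i'\hat GY_i$, $m<i\le n$. By exchangeability its size is at most $\alpha$ for every $\Sigma$. Wang (2026) uses the same calibration by reserved residuals.

**Lemma 2.1.** *Let $B=\Sigma^{1/2}\hat G\Sigma^{1/2}$. Suppose that, for nonrandom $s_n>0$ and $h_n\ge0$,*

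$$2\,\mathrm{tr}B^2=s_n^2(1+o_p(1)),\qquad\|B\|=o_p(s_n),$$

$$\theta'\hat G\theta=s_nh_n(1+o_p(1)),\qquad\theta'\hat G\Sigma\hat G\theta=s_n^2h_n\,o_p(1).$$

*Then the test based on $\hat G$ has power $\Phi(-\xi_\alpha+h_n)+o(1)$.*

**Proof.** Passing to subsequences, assume $h_n\to h\in[0,\infty]$. Given $W$, the variables $(Y_i'\hat GY_i-\mathrm{tr}B)/s_n$, $i>m$, are i.i.d. By Lyapunov's theorem their conditional distribution function tends to $\Phi$ in probability. As $n_0\to\infty$, the standardized critical value tends to $\xi_\alpha$ in probability. Now write

$$X'\hat GX=(X-\theta)'\hat G(X-\theta)+2\theta'\hat G(X-\theta)+\theta'\hat G\theta .$$

The first term is distributed as $Y_n'\hat GY_n$, given $W$. The second has conditional variance $4\theta'\hat G\Sigma\hat G\theta$, so it is $o_p(s_n(1+h_n))$. The lemma follows. ∎

For constant $g$ take $\hat G=gI$. For $y<1$ take

$$\hat G=\int_{[0,1]}g_u(W/\hat r_u)\,\nu(du),\tag{2.5}$$

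where $\hat r_u\in[m-p,m]$ is the unique positive root $\varrho$ of $\varrho=m-p+(1-u)\,\mathrm{tr}\,g_u(W/\varrho)$.

**Theorem 2.1.** *Assume* (M). *If $\|\Sigma g(\Sigma)\|=o(\|\Sigma g(\Sigma)\|_F)$, then for every sequence $\theta$ the test based on $\hat G$ satisfies*

$$\beta(\theta,\Sigma)-\Phi(-\xi_\alpha+\eta_g)\to0.$$

*In particular, it is of type $(g,\sigma_g)$.*

**Remark 2.1.** For $g=1/t$ we have $\sigma_g^2=1/(1-y)$, and for $g=1$ we have $\sigma_g^2=\mathrm{tr}\,\Sigma^2/p$. This recovers (1.1). For $g=1$ the assumption on $\Sigma$ is condition (3.8) of Bai and Saranadasa. Up to a change of parameters and normalization, $\Gamma_F$ is the covariance kernel of the ridge statistics found by Li, Aue, Paul, Peng and Wang (2020).

**Proof.** For constant $g$ this is immediate from Lemma 2.1. Let $y<1$. We may take $\Sigma$ diagonal and write $W=\Sigma^{1/2}V\Sigma^{1/2}$ with $V\sim W_p(m,I)$. Put $D_u=\Sigma g_u(\Sigma)$ and $a_u=uD_u$, so that $0\le a_u\le I$. Since $(1-u)\Sigma^{-1}=D_u^{-1}(I-a_u)$,

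$$\Sigma^{1/2}g_u(W/\varrho)\Sigma^{1/2}=D_u^{1/2}R_u(\varrho)D_u^{1/2},\qquad R_u(\varrho)=\big(I-a_u+a_u^{1/2}Va_u^{1/2}/\varrho\big)^{-1}.\tag{2.6}$$

The equation for $\hat r_u$ becomes $\varrho=m-p+\mathrm{tr}(I-a_u)R_u(\varrho)$.

Let $B_u$ be the matrix on the left of (2.6) at $\varrho=\hat r_u$. Lemma A.1 in the Appendix, with $\Delta=(D_uD_v)^{1/2}$, gives

$$\frac{\theta'g_u(W/\hat r_u)\theta}{\theta'g_u(\Sigma)\theta}\to1\quad(\theta\ne0),\qquad\frac{\mathrm{tr}B_uB_v}{p\,\Gamma_{F^\Sigma}(u,v)}\to1\tag{2.7}$$

in probability, for arbitrary sequences $u,v\in[0,1]$.

For a small $c\in(0,1)$, the event $\Omega=\{\lambda_{\min}(V)\ge cm\}$ has probability tending to one. On $\Omega$ we have $\|R_u(\hat r_u)\|\le1/c$ for all $u$, so both ratios in (2.7) are bounded there. Hence $E(|\text{ratio}-1|\,1_\Omega)\to0$ uniformly in $u$ and $v$. Integration against $\nu$ gives

$$\theta'\hat G\theta=\theta'g(\Sigma)\theta\,(1+o_p(1)),\qquad\mathrm{tr}B^2=p\,\sigma_g^2(F^\Sigma)(1+o_p(1)).$$

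On $\Omega$ we also have $0\le B\le\Sigma g(\Sigma)/c$. Since $\Gamma_F\ge A_F$, we have $p\,\sigma_g^2(F^\Sigma)\ge\|\Sigma g(\Sigma)\|_F^2$. Finally, $\theta'\hat G\Sigma\hat G\theta\le\|B\|\,\theta'\hat G\theta$. Thus Lemma 2.1 applies with $s_n^2=2p\,\sigma_g^2(F^\Sigma)$ and $h_n=\eta_g$. ∎

## 3. A Lower Bound for All Tests

Kiefer and Schwartz (1965) showed that $T^2$ is a Bayes test by adding a random matrix of rank one to the precision matrix and tying the mean to it. We add $J$ such matrices, each with its own Gaussian damping. Onatski, Moreira and Hallin (2013) showed that a weak spike in a covariance matrix cannot be detected consistently, which suggests why the mean is hard to find in these directions.

The logarithm of our Bayes factor is exactly a linear combination of ridge statistics. Their limiting law can then be read from the normalizing constant of the prior, which involves only a $J\times J$ matrix.

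**Lemma 3.1.** *Let $\Sigma_0\in\mathcal C(K_0)$ and $F^{\Sigma_0}\to H$. Fix $u_1,\dots,u_J\in(0,1)$ and put $a_j=u_j\Sigma_0g_{u_j}(\Sigma_0)$. Suppose that $\|a_j\|\le\bar a<\min(1,1/y)$ for all $j$ and $n$, which is automatic if $y<1$. Let $\Gamma=(\Gamma_H(u_j,u_k))_{j,k\le J}$. Then there are a statistic $L\in R^J$ and priors $\pi_w$ on $(\theta,\Sigma)$, $w\in[0,\infty)^J$, with $\theta=0$ under $\pi_0$, such that the following hold for each $w$.*

(i) *If $P_w$ is the law of the data under $\pi_w$, then $L\to N(0,\Gamma)$ in law under $P_0$, and*

$$dP_w/dP_0=\exp\{w'L-w'\Gamma w/2+o(1)\}$$

*with a nonrandom $o(1)$.*

(ii) *For some $K$, $\pi_w\{\Sigma\in\mathcal N(\Sigma_0,K)\}\to1$.*

(iii) *In $\pi_w$-probability, $\theta'g_v(\Sigma)\theta/\sqrt{2p}\to\sum_jw_j\Gamma_H(u_j,v)$ uniformly in $v\in[0,1]$.*

(iv) *If $\Sigma_0=I$, then $\theta'f(\Sigma)\theta/\sqrt{2p}\to\sum_jw_jf(1-yu_j)$ in $\pi_w$-probability, for every continuous $f$ on $(0,\infty)$.*

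**Proof.** *The priors.* Take $\Sigma_0$ diagonal. Put $\ell_j=1-\mathrm{tr}\,a_j/N$, so that $\liminf\ell_j\ge1-y\bar a>0$, and let $\Lambda=\mathrm{diag}(\ell_j)$. Under a reference law $Q$, let $\zeta_1,\dots,\zeta_J$ be independent $N_p(0,I)$ vectors. Let $U$ have columns $U_j=N^{-1/2}a_j^{1/2}\zeta_j$. Put $M=\Lambda+U'U$, so that $E_QM=I$. Let $d\in R^J$ have entries $d_j=(\sqrt{2p}\,w_j/(yu_j))^{1/2}$, and set

$$\Sigma=\Sigma_0^{1/2}(I-UM^{-1}U')\Sigma_0^{1/2},\qquad\theta=\Sigma_0^{1/2}UM^{-1}d.\tag{3.1}$$

With $\Psi(M)=\mathrm{tr}M-J-\log\det M$, define

$$\frac{d\pi_w}{dQ}=\frac1{Z(w)}\exp\Big\{\frac N2\Psi(M)+\frac12d'(I-M^{-1})d\Big\},\tag{3.2}$$

where $Z(w)$ is the normalizing constant.

*The Bayes factor.* Put $b_j=\ell_j^{-1/2}\Sigma_0^{-1/2}U_j$. Woodbury's identity gives $I-UM^{-1}U'=(I+U\Lambda^{-1}U')^{-1}$. Hence

$$\Sigma^{-1}=\Sigma_0^{-1}+\sum_jb_jb_j',\qquad\Sigma^{-1}\theta=\sum_j\ell_j^{-1/2}d_jb_j,\qquad\theta'\Sigma^{-1}\theta=d'(\Lambda^{-1}-M^{-1})d,$$

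and $\det\Sigma^{-1}$ is a constant multiple of $\det M$. With $T=XX'+\sum_{i=0}^nY_iY_i'$, the likelihood is therefore a function of $T$ alone times

$$(\det M)^{N/2}\exp\Big\{-\frac12\sum_jb_j'Tb_j+\sum_j\ell_j^{-1/2}d_jb_j'X-\frac12d'(\Lambda^{-1}-M^{-1})d\Big\}.$$

Under $Q$, the vector $b_j$ has precision matrix $\rho_jI+N\ell_j\Sigma_0$, where $\rho_j=N\ell_j(1-u_j)/u_j>0$. Also $\mathrm{tr}M=\mathrm{tr}\Lambda+\sum_j\ell_jb_j'\Sigma_0b_j$. So the density of $(b_1,\dots,b_J)$ under $\pi_w$ is a constant free of $w$ times

$$Z(w)^{-1}(\det M)^{-N/2}\exp\Big\{-\frac12\sum_j\rho_j\|b_j\|^2+\frac12d'(I-M^{-1})d\Big\}.$$

Since $M\ge\Lambda$, this also shows that $Z(w)<\infty$.

In the product of the last two displays $M$ cancels, and the integral over the $b_j$ is Gaussian. We obtain exactly

$$\frac{dP_w}{dP_0}=\frac{Z(0)}{Z(w)}e^{w'L},\qquad L_j=\frac{\sqrt{2p}}{2yu_j\ell_j}\big\{X'(T+\rho_jI)^{-1}X-1+\ell_j\big\}.\tag{3.3}$$

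In particular $E_{P_0}e^{w'L}=Z(w)/Z(0)$.

*The normalizing constant.* Under $Q$, the Central Limit Theorem gives $\sqrt N(M-I)\to G$ in law. Here $G$ is symmetric, its entries $G_{jk}$, $j\le k$, are independent $N(0,(1+\delta_{jk})c_{jk})$, and

$$c_{jk}=\lim\mathrm{tr}(a_ja_k)/N=yu_ju_kA_H(u_j,u_k)<1.$$

The exponent in (3.2) thus tends in law to $\mathrm{tr}G^2/4+\bar d'G\bar d/2$, where $\bar d_j=\lim N^{-1/4}d_j$ satisfies $\bar d_j^{\,2}=\sqrt{2/y}\,w_j/u_j$. In A.2 we show that the exponential is bounded in $L^q(Q)$ for some $q>1$. Hence

$$Z(w)\to E\exp\{\mathrm{tr}G^2/4+\bar d'G\bar d/2\}.$$

Reweighting the law of $G$ by $\exp(\mathrm{tr}G^2/4)$ replaces $c_{jk}$ by $c_{jk}/(1-c_{jk})=yu_ju_k\Gamma_{jk}$. Under the reweighted law, $\bar d'G\bar d/2$ is centred normal with variance

$$\frac12\sum_{j,k}\bar d_j^{\,2}\bar d_k^{\,2}\,yu_ju_k\Gamma_{jk}=w'\Gamma w.$$

Therefore $Z(w)/Z(0)\to\exp(w'\Gamma w/2)$.

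Take $w^*=(1,\dots,1)'$. Under $P_{w^*}$ the moment generating function of $L$ at $x$ near zero is $Z(w^*+x)/Z(w^*)$. So $L\to N(\Gamma w^*,\Gamma)$ under $P_{w^*}$. Applying (3.3) to continuous functions of $L$ with compact support, we get $L\to N(0,\Gamma)$ under $P_0$. This proves (i).

*Concentration of the priors.* By the $L^q$ bound, convergence in $Q$-probability implies convergence in $\pi_w$-probability. In particular $M\to I$. The matrix $\Sigma_0-\Sigma$ has rank at most $J$, and

$$(1+\|M\|/\min_j\ell_j)^{-1}\Sigma_0\le\Sigma\le\Sigma_0.$$

This gives (ii).

Next put $C_v=U'\Sigma_0g_v(\Sigma_0)U$. By Chebyshev's inequality, $C_v\to\mathrm{diag}(yu_jA_H(u_j,v))$. The convergence is uniform in $v$, because $\|U\|^2\le\|M\|$ and $g_v(\Sigma_0)$ is uniformly Lipschitz in $v$. Moreover $yvu_jA_H(u_j,v)\le y\bar a<1$. The resolvent identity and (3.1) give

$$\theta'g_v(\Sigma)\theta=d'M^{-1}(I-vC_vM^{-1})^{-1}C_vM^{-1}d,$$

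and (iii) follows.

If $\Sigma_0=I$, then $\Gamma_H(u,v)=1/(1-yuv)=g_v(1-yu)$. So (iv) holds for $f=g_v$, including $g_0=1$. The closed span of the $g_v$ in $C[1/K,K]$ contains their derivatives with respect to $v$ at $v=0$, and hence all polynomials. This proves (iv). ∎

**Theorem 3.1.** *Assume* (M). *Let $\Sigma_0\in\mathcal C(K_0)$ and $F^{\Sigma_0}\to H$. For all $h,\varepsilon>0$ there is a $K$ with the following property. Every test of size at most $\alpha+o(1)$ on $\mathcal N(\Sigma_0,K)$ satisfies*

$$\limsup_{n\to\infty}\ \inf\{\beta(\theta,\Sigma):\ \Sigma\in\mathcal N(\Sigma_0,K),\ \eta_g\ge h\}\le\Phi(-\xi_\alpha+h+\varepsilon).\tag{3.4}$$

*Consequently the type $(g,\sigma_g)$ is unimprovable.*

**Remark 3.1.** Together with Theorem 2.1, this identifies $\Phi(-\xi_\alpha+h)$ as the local asymptotic minimax power. The proof uses only perturbations of $\Sigma_0$ of bounded rank. Thus the whole EHD remains when $\Sigma$ is known apart from a large but fixed number of directions.

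**Proof.** Write $[\nu_1,\nu_2]=\iint\Gamma_H\,d\nu_1d\nu_2$, so that $[\nu,\nu]=\sigma_g^2(H)$. The kernel is continuous on $[0,1]^2$ if $y<1$, and near $(0,0)$ for every $y$. Approximate $(h+\varepsilon/2)\nu/\sigma_g(H)$ weakly by $\nu'=\sum_jw_j\delta_{u_j}$, with the $u_j$ as in Lemma 3.1. For constant $g$ use a single small $u_1$. We can thus arrange that

$$[\nu',\nu]>h\,\sigma_g(H),\qquad w'\Gamma w=[\nu',\nu']<(h+\varepsilon)^2.$$

Take $K$ from Lemma 3.1(ii). Integrating (iii) against $\nu$ shows that $\eta_g\to[\nu',\nu]/\sigma_g(H)>h$ in $\pi_w$-probability. So the infimum in (3.4) is at most the rejection probability under $P_w$, plus $o(1)$. The rejection probability under $P_0$ is at most $\alpha+o(1)$. By (i) and the Neyman–Pearson lemma, that under $P_w$ is at most $\Phi(-\xi_\alpha+\sqrt{w'\Gamma w})+o(1)$. This proves (3.4).

For an arbitrary sequence $\Sigma_0\in\mathcal C(K_0)$, apply the result along a subsequence on which $F^{\Sigma_0}$ converges. Then (3.4), with $h=1$ and a small $\varepsilon$, rules out (2.2). ∎

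## 4. Improvement of All Other Power Functions

In this section $y>0$ is arbitrary. Let $\mathcal H$ be the Hardy space of real power series $f(t)=\sum_kf_k(t-1)^k$ with

$$\|f\|_{\mathcal H}^2=\sum_{k\ge0}y^kf_k^2<\infty.$$

These series converge for $|t-1|<\sqrt y$. Since $g_u(t)=\sum_k(-u)^k(t-1)^k$, we have, for $0\le u,v<y^{-1/2}$,

$$\langle f,g_u\rangle=f(1-yu),\qquad\langle g_u,g_v\rangle=\frac1{1-yuv}.\tag{4.1}$$

The mere existence of a test of type $(g,\sigma)$ places $g$ in this space.

**Theorem 4.1.** *Suppose that a test of type $(g,\sigma)$ exists. Then $g$ is real analytic on $(0,\infty)$. For every $t>0$, the Taylor series of $g(t\,\cdot)$ at $1$ belongs to $\mathcal H$, and*

$$\sigma(\delta_t)\ge t\,\|g(t\,\cdot)\|_{\mathcal H}.\tag{4.2}$$

**Proof.** Let $\varphi_n$ be the test and put $\sigma_1=\sigma(\delta_1)$. Apply Lemma 3.1 with $\Sigma_0=I$ and $0<u_j<\min(1,1/y)$. Then $\Gamma_{jk}=\langle g_{u_j},g_{u_k}\rangle$.

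Along a subsequence, $(\varphi_n,L)$ converges in law under $P_0$ to some $(\varphi,L^*)$, with $0\le\varphi\le1$ and $L^*\sim N(0,\Gamma)$. The likelihood ratios $dP_w/dP_0$ are uniformly integrable, since their limit in law has mean one. Parts (i), (ii) and (iv) of the lemma and Definition 2.1 therefore give, for all $w\in[0,\infty)^J$,

$$E\big(\varphi\,e^{w'L^*-w'\Gamma w/2}\big)=\Phi\Big(-\xi_\alpha+\sum_jw_jg(1-yu_j)/\sigma_1\Big).$$

Setting $w=0$ gives $E\varphi=\alpha$. Differentiating from the right at $w=0$ gives

$$E(\varphi L_j^*)=\Phi'(\xi_\alpha)\,g(1-yu_j)/\sigma_1.$$

For any $c\in R^J$, the Neyman–Pearson lemma shows that $E(\varphi\,c'L^*)\le\Phi'(\xi_\alpha)(c'\Gamma c)^{1/2}$. Hence

$$\Big|\sum_jc_jg(1-yu_j)\Big|\le\sigma_1\Big\|\sum_jc_jg_{u_j}\Big\|_{\mathcal H}.$$

This holds for all choices of $J$, $u_j$ and $c_j$. So $g_u\mapsto g(1-yu)$ extends to a linear functional on $\mathcal H$ of norm at most $\sigma_1$. By the Riesz theorem and (4.1), some $f\in\mathcal H$ with $\|f\|_{\mathcal H}\le\sigma_1$ agrees with $g$ on the interval $(1-\min(y,1),\,1)$.

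Applying $\varphi_n$ to the data multiplied by $\sqrt t$ gives a test with weight $t\,g(t\,\cdot)$ and with $\sigma(\delta_t)$ in place of $\sigma_1$. Thus $g$ is analytic on $(t-t\min(y,1),\,t)$ for every $t$, and hence on $(0,\infty)$. It follows that $f$ is the Taylor series of $g$ at $1$. This proves (4.2) for $t=1$, and rescaling gives the general case. ∎

From now on we identify such a $g$ with its Taylor series at $1$ when it is viewed as an element of $\mathcal H$. By analyticity the two agree at all $t>0$ with $|t-1|<\sqrt y$.

The next lemma shows that polynomials attain the bound (4.2) near $\Sigma=I$.

**Lemma 4.1.** *Let $f$ be a polynomial that is positive on $[1/K,K]$. There is a test whose power is*

$$\Phi\Big(-\xi_\alpha+\frac{\theta'f(\Sigma)\theta}{\sqrt{2p}\,\|f\|_{\mathcal H}}\Big)+o(1)$$

*for all sequences $\theta$ and $\Sigma\in\mathcal C(K)$ with $\|\Sigma-I\|_F^2=o(p)$.*

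**Proof.** Let $S=W/m$ and $\hat G_u=g_u(S/(1-yu))$. Expanding in $u$ defines polynomials $q_k$ by $\hat G_u=\sum_k(-u)^kq_k(S)$.

In the notation of (2.6), $m-\mathrm{tr}\,a_u\sim m(1-yu)$ for small $u$. So Lemma A.1 shows that, for small fixed $u,v>0$ and nonrandom unit vectors $e$,

$$e'\hat G_ue-e'g_u(\Sigma)e\to0,\qquad p^{-1}\mathrm{tr}(\hat G_u\Sigma\hat G_v\Sigma)\to(1-yuv)^{-1}$$

in probability. With probability tending to one, $\|S\|$ is below a constant. The functions above are then holomorphic and uniformly bounded for $u,v$ in a fixed complex disc about zero.

Every subsequence has a further subsequence along which, almost surely, the bound on $\|S\|$ eventually holds and the convergence holds at all small positive rational $u,v$. By Vitali's theorem the Taylor coefficients converge along it. Hence, in probability,

$$e'q_k(S)e-e'(\Sigma-I)^ke\to0,\qquad p^{-1}\mathrm{tr}\{q_k(S)\Sigma q_l(S)\Sigma\}\to y^k\delta_{kl}.$$

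Take $\hat G=\sum_kf_kq_k(S)$. Then $\|\hat G\|=O_p(1)$, $\mathrm{tr}B^2/p\to\|f\|_{\mathcal H}^2$ and $\theta'\hat G\theta=\theta'f(\Sigma)\theta\,(1+o_p(1))$. Also $\theta'\hat G\Sigma\hat G\theta=O_p(1)\,\theta'f(\Sigma)\theta$. Now apply Lemma 2.1. ∎

To improve a test with weight $g$, we therefore look for a polynomial that is larger than $g$ on $[1/K,K]$ and smaller in norm. The next lemma shows that only operator monotonicity can prevent this. Its use of the moment problem is borrowed from the proof of Löwner's theorem by Bendat and Sherman (1955).

**Lemma 4.2.** *Suppose that a test of type $(g,\sigma)$ exists, and that $\langle g,q\rangle\ge0$ for every polynomial $q$ that is nonnegative on $R$. Then $g$ is operator decreasing. If $y>1$, then $g$ is constant.*

**Proof.** Write $g(t)=\sum_k\gamma_k(t-1)^k$. Then $\langle g,((1-t)/y)^k\rangle=(-1)^k\gamma_k$. By Hamburger's theorem, a linear functional that is nonnegative on the nonnegative polynomials is given by a measure on $R$. So $(-1)^k\gamma_k=\int u^k\nu(du)$ for some finite measure $\nu$. Its support is bounded, because $\gamma_k=O(y^{-k/2})$. For large $|z|$,

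$$\int\frac{\nu(du)}{z-u}=\frac1z\,g\Big(1-\frac1z\Big).\tag{4.3}$$

By Theorem 4.1, the right side is real analytic on each of the half lines $(-\infty,0)$ and $(1,\infty)$. By analytic continuation along them, the left side extends continuously from the upper half plane to these half lines, with real values. The Stieltjes inversion formula shows that $\nu$ is supported in $[0,1]$. Thus (2.3) holds near $t=1$, and by analyticity for all $t>0$. So $g$ is operator decreasing.

By Theorem 4.1, $g$ extends analytically to every disc $|z-t|<t\sqrt y$. If $y>1$, these discs increase with $t$ and exhaust the plane, so $g$ is entire. The right side of (4.3) is then analytic except at $z=0$. Hence $\nu$ is concentrated at $0$, and $g$ is constant. ∎

**Theorem 4.2.** *Let $\varphi$ be a test of type $(g,\sigma)$. Suppose that $g$ is not operator decreasing, or that $y>1$ and $g$ is not constant. Then for every $t>0$ there are $\varepsilon>0$ and a test $\psi$ such that, for every $K$,*

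(i) *$\beta_\psi(0,\Sigma)\to\alpha$ and $\beta_\psi(\theta,\Sigma)\ge\beta_\varphi(\theta,\Sigma)-o(1)$, uniformly in $\theta$ and $\Sigma\in\mathcal C(K)$;*

(ii) *$\beta_\psi(\theta,\Sigma)\ge\Phi(-\xi_\alpha+(1+\varepsilon)\eta)-o(1)$, uniformly in $\theta$ and $\Sigma\in\mathcal N(tI,K)$.*

**Remark 4.1.** By (i), the gain costs nothing elsewhere. This is more than Definition 2.2 asks. As an example of $\varphi$, Lemma 2.1 shows that the test based on $\hat G=W/m$ is of type $(g,\sigma)$ for every $y$, with $g(t)=t$ and $\sigma^2(F)=\int t^4dF+y(\int t^2dF)^2$.

**Proof.** By rescaling, take $t=1$, and put $\sigma_1=\sigma(\delta_1)$. Lemma 4.2 provides a polynomial $q\ge0$ with $\langle g,q\rangle<0$. After multiplying $q$ by a small positive number, we have $\|g+q\|_{\mathcal H}<\|g\|_{\mathcal H}\le\sigma_1$. Fix $\varepsilon>0$ with $(1+\varepsilon)\|g+q\|_{\mathcal H}<\sigma_1$.

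Fix $K$. We claim that $g$ is a limit in $\mathcal H$ of polynomials that are at least $g$ on $[1/K,K]$. Let $b(x)=(x-1)/\sqrt y$, whose powers are orthonormal in $\mathcal H$. Let $I_K=[1/K,K]\cap\{|b|\le1\}$.

As $\varrho\uparrow1$, the dilate $g(1+\varrho(x-1))$ tends to $g$, both in $\mathcal H$ and uniformly on $I_K$. The Taylor polynomials of a dilate converge to it in both senses. Adding a small constant, we get a polynomial $f^*\ge g$ on $I_K$ with $\|f^*-g\|_{\mathcal H}$ as small as we wish.

Let $C=\max_{[1/K,K]}|g-f^*|$, and add $(C/l)\sum_{k=1}^lb^{2k}$ to $f^*$. This term is nonnegative, is at least $C$ where $|b|\ge1$, and has norm $C/\sqrt l$. Taking $l$ large proves the claim. Adding $q$, we obtain a polynomial $f$ with

$$f\ge g\ \text{ on }[1/K,K],\qquad(1+\varepsilon)\|f\|_{\mathcal H}\le\sigma_1.\tag{4.4}$$

Let $\varphi_f$ be the test of Lemma 4.1. We use it when $\Sigma$ appears close to $I$. With $S=W/m$, put

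$$\kappa=p^{-1}\|\Sigma-I\|_F^2,\qquad\hat\kappa=p^{-1}\{\mathrm{tr}(S-I)^2-(\mathrm{tr}S)^2/m\}.$$

The correction term is the one that Bai and Saranadasa use to estimate $\mathrm{tr}\,\Sigma^2$. The first two Wishart moments give $E\hat\kappa=\kappa+O(1/n)$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,\hat\kappa=O(1/n^2)$. Both bounds are uniform on $\mathcal C(K)$.

Let $U^*$ be uniform on $[0,1]$ and independent of the data. Let $\psi=\varphi_f$ if $\sqrt n\,\hat\kappa\le U^*$, and $\psi=\varphi$ otherwise. The events $\{\sqrt n\,\hat\kappa\le U^*\}$ and $\{\sqrt n\,\kappa\le U^*\}$ differ with probability at most $\sqrt n\,E|\hat\kappa-\kappa|\to0$. The second event is independent of the data. Hence, uniformly in $\theta$ and $\Sigma\in\mathcal C(K)$,

$$\beta_\psi=\lambda\beta_{\varphi_f}+(1-\lambda)\beta_\varphi+o(1),\qquad\lambda=(1-\sqrt n\,\kappa)_+ .$$

On the set where $\lambda>0$ we have $\kappa<n^{-1/2}$, so $\sigma(F^\Sigma)\to\sigma_1$ uniformly. There Lemma 4.1 and (4.4) give, uniformly,

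$$\beta_{\varphi_f}(0,\Sigma)\to\alpha,\qquad\beta_{\varphi_f}(\theta,\Sigma)\ge\Phi(-\xi_\alpha+(1+\varepsilon)\eta)-o(1).$$

On $\mathcal N(I,K)$ we have $\lambda\to1$ uniformly. This proves (i) and (ii) for the given $K$.

The number $\varepsilon$ does not depend on $K$, and the classes increase with $K$. Letting $K=K_n\to\infty$ slowly enough gives a single test that works for every $K$. ∎

We can now state the classification.

**Theorem 4.3.** *If $y<1$, an unimprovable test of type $(g,\sigma)$ exists if and only if $g$ is operator decreasing and $\sigma=\sigma_g$. If $y>1$, one exists if and only if $g$ is constant and $\sigma=\sigma_g$.*

**Proof.** Sufficiency follows from Theorems 2.1 and 3.1.

Conversely, let a test of type $(g,\sigma)$ be unimprovable. By Theorem 4.2, (M) holds. Given a compactly supported $H$ on $(0,\infty)$, choose $\Sigma_0$ in some $\mathcal C(K_0)$ with $F^{\Sigma_0}\to H$. If $\sigma(H)>\sigma_g(H)$, the test of Theorem 2.1 improves $(g,\sigma)$ near $\Sigma_0$. If $\sigma(H)<\sigma_g(H)$, the given test improves $(g,\sigma_g)$ near $\Sigma_0$, contrary to Theorem 3.1. So $\sigma=\sigma_g$. ∎

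## 5. Discussion and an Example

Let $y<1$ and let $g$ be operator decreasing. If $\Sigma$ were known, the statistic $X'g(\Sigma)X$ would give the power in Theorem 2.1 with $A_F$ in place of $\Gamma_F$ in (2.4). Since $\Gamma_F>A_F$ whenever $uv>0$, the Euclidean distance is the only operator decreasing one that is free of the EHD.

The weights $t^{-s}$, $0\le s\le1$, are operator decreasing and join the two cases in (1.1). For them the loss has a closed form. Put

$$e_s(y)=\Big\{\sum_{k\ge0}\binom{-s}{k}^2y^k\Big\}^{-1/2}={}_2F_1(s,s;1;y)^{-1/2}.$$

**Corollary 5.1.** *Let $y<1$ and $0\le s\le1$. Whenever $\|\Sigma^{1-s}\|=o(\|\Sigma^{1-s}\|_F)$, the test based on* (2.5) *with $g(t)=t^{-s}$ has power at least*

$$\Phi\Big(-\xi_\alpha+e_s(y)\frac{\theta'\Sigma^{-s}\theta}{\sqrt{2\,\mathrm{tr}\,\Sigma^{2-2s}}}\Big)-o(1).$$

*No test of asymptotic level $\alpha$ has this property with a constant larger than $e_s(y)$, even if the level and the power are required only on the sets $\mathcal N(I,K)$.*

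**Proof.** The map $A\mapsto A/(1-yuvA)$ is convex on $\{uvA\le1\}$, and $A_F=\int A_{\delta_t}\,dF(t)$. Jensen's inequality gives $\sigma_g^2(F)\le\int\sigma_g^2(\delta_t)\,dF(t)$.

With $D=tg_u(t)$ we have $t\,g_u(t\,\cdot)=D\,g_{uD}$. So (4.1) gives $\Gamma_{\delta_t}(u,v)=\langle t\,g_u(t\,\cdot),\,t\,g_v(t\,\cdot)\rangle$. Therefore

$$\sigma_g^2(\delta_t)=t^2\|g(t\,\cdot)\|_{\mathcal H}^2=t^{2-2s}e_s(y)^{-2}.$$

The first assertion now follows from Theorem 2.1. The second follows from Theorem 3.1 with $\Sigma_0=I$. ∎

The standard asymptotics of ${}_2F_1$ show a change of behaviour at $s=1/2$. As $y\uparrow1$,

$$e_s(y)^2\sim\begin{cases}\Gamma(1-s)^2/\Gamma(1-2s),&s<1/2,\\ \pi/\log\{1/(1-y)\},&s=1/2,\\ \Gamma(s)^2(1-y)^{2s-1}/\Gamma(2s-1),&s>1/2,\end{cases}$$

where $\Gamma(\cdot)$ is the gamma function. Thus the collapse of power near $y=1$, which Bai and Saranadasa found for Hotelling's test, is unavoidable exactly when $s\ge1/2$. Table 5.1 gives some values. The last row corresponds to the ratio used in their simulations.

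Table 5.1. The best possible factor $e_s(y)$.

| $y$ | $s=0$ | $s=1/4$ | $s=1/2$ | $s=3/4$ | $s=1$ |
|---|---|---|---|---|---|
| 0.10 | 1 | 1.00 | .99 | .97 | .95 |
| 0.50 | 1 | .98 | .92 | .82 | .71 |
| 0.93 | 1 | .95 | .76 | .49 | .26 |

Hotelling's test is unimprovable although it is the weaker of the two tests at $\Sigma=I$. The priors of Section 3 explain this. With $\Sigma_0=I$, $J=1$ and $u_1$ near one, they lead to $\Sigma\approx I-y\,ee'$, with $\theta$ along the unit vector $e$. At that point the noncentralities in (1.1) are asymptotically $\sqrt{1-y}$ and $1-y$ times $\theta'\Sigma^{-1}\theta/\sqrt{2p}$. A change of rank one reverses the comparison.

The results have three limitations. First, attainment is proved for normal data only, although the lower bound applies to any model that contains the normal one. Second, at $y=1$ we have the necessary conditions of Theorems 4.1 and 4.2, but we have proved sufficiency only for constant $g$. Third, Theorem 4.3 concerns distances fixed in advance. A ridge test with a fixed ridge parameter has a weight that changes with $F^\Sigma$. Such tests are among the competitors covered by Theorem 3.1, but they are not classified here.

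## Appendix. Asymptotics Related to the Resolvent and the Priors

### A.1. The resolvent

Let $V=\sum_{l=1}^mz_lz_l'$, with independent $z_l\sim N_p(0,I)$ and $p/m\to y$. Let $a$ be a nonrandom diagonal matrix with $0\le a\le I$, and put

$$R(\varrho)=(I-a+a^{1/2}Va^{1/2}/\varrho)^{-1},\qquad r=m-\mathrm{tr}\,a.$$

A tilde denotes the same quantities for a second such matrix $\tilde a$. The proof below is the leave-one-out method (see Bai and Silverstein (2010)). We give it because the conclusion is needed for arbitrary sequences $a$ and $\tilde a$.

**Lemma A.1.** *Assume that $y<1$, or that $\|a\|,\|\tilde a\|\le1/(2+2y)$. Let $e$ be a nonrandom unit vector. Let $\Delta\ge0$ be a nonzero nonrandom diagonal matrix with $(a\tilde a)^{1/2}=c\Delta$ for a scalar $c\ge0$. If $\varrho/r\to1$ and $\tilde\varrho/\tilde r\to1$ in probability, then*

$$e'R(\varrho)e\to1,\qquad\Big(1-\frac{\mathrm{tr}\,a\tilde a}m\Big)\frac{\mathrm{tr}\{R(\varrho)\Delta\tilde R(\tilde\varrho)\Delta\}}{\mathrm{tr}\Delta^2}\to1\tag{A.1}$$

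*in probability. If $y<1$, the equation $\varrho=m-p+\mathrm{tr}(I-a)R(\varrho)$ has a unique positive root $\hat r$. It lies in $[m-p,m]$, and $\hat r/r\to1$ in probability.*

**Proof.** The matrix $R(\varrho)$ lies between $\min(1,\varrho/r)R(r)$ and $\max(1,\varrho/r)R(r)$. Both expressions in (A.1) are monotone in each resolvent. So it suffices to treat $R=R(r)$ and $\tilde R=\tilde R(\tilde r)$. Under either assumption, $r/m$ is bounded away from zero, and so is $1-\mathrm{tr}(a\tilde a)/m\ge r/m$.

Let $x_l=a^{1/2}z_l$. Let $R_l$ be $R$ with the $l$th term of $V$ deleted, and put $\chi_l=(r+x_l'R_lx_l)^{-1}\le1/r$. The Sherman–Morrison formula gives

$$R=R_l-\chi_lR_lx_lx_l'R_l,\qquad I=R(I-a)+\sum_l\chi_lR_lx_lx_l'.\tag{A.2}$$

Every moment of $\|R\|$ and $\|R_l\|$ is bounded for large $m$. Under the second assumption these norms are at most $2$. If $y<1$, use $\|R\|\le\max(1,m/\lambda_{\min}(V))$ and the bound

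$$P\Big\{\lambda_{\min}(V)^{-1/2}\ge\frac{3\sqrt m}{m-p+1}\,x\Big\}\le x^{-(m-p+1)},\qquad x\ge1,$$

which follows from Halko, Martinsson and Tropp (2011, Proposition 10.4). The same argument with $m-1$ terms applies to $R_l$.

We use two facts about $z\sim N_p(0,I)$ and a nonrandom matrix $P$. The $L^k$ norm of $z'Pz$ is at most a constant $C_k$ times the nuclear norm of $P$, and $\mathrm{Var}(z'Pz)\le2\|P\|_F^2$.

*Concentration.* Put $\Theta=\mathrm{tr}(R\Delta\tilde R\Delta)$. By (A.2), deleting $z_l$ changes $e'Re$ by $O(1/m)$ and $\mathrm{tr}\,aR$ by $O(1)$, in $L^2$. It changes $\Theta$ and $\mathrm{tr}(Ra\Delta\tilde R\Delta)$ by $O(\mathrm{tr}\Delta^2/m)$ in $L^2$. Indeed, replacing $R$ by $R_l$ changes either trace by at most $\|\tilde R\|\,\|\Delta R_lx_l\|^2/r$, and similarly for $\tilde R$. The Efron–Stein inequality now gives

$$\mathrm{Var}(e'Re)=O(1/m),\qquad\mathrm{Var}(\mathrm{tr}\,aR)=O(m),\qquad\mathrm{Var}\,\Theta=O((\mathrm{tr}\Delta^2)^2/m).\tag{A.3}$$

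It follows that $m\chi_1-\omega\to0$ in $L^2$, where $\omega=m/(r+E\,\mathrm{tr}\,aR)$ is bounded away from zero and infinity.

*The first limit.* Taking expectations in the second identity of (A.2) gives $I=(ER)(I-a+\omega a)+o(1)$ in operator norm. Substituting this into the definition of $\omega$, we get

$$m=\omega r+\sum_{i=1}^p\frac{\omega a_{ii}}{1-a_{ii}+\omega a_{ii}}+o(m).$$

Apart from the error term, the right side equals $m$ at $\omega=1$, and its derivative in $\omega$ is at least $r$. Hence $\omega\to1$ and $\|ER-I\|\to0$. With (A.3), $e'Re\to1$ in $L^2$, uniformly in $e$.

*The second limit.* Multiply the second identity of (A.2) by $\Delta\tilde R\Delta$, and take traces and expectations. Expanding $\tilde R$ in the sum by the first identity, we get

$$\begin{aligned}E\,\mathrm{tr}(\Delta\tilde R\Delta)={}&E\Theta-E\,\mathrm{tr}(Ra\Delta\tilde R\Delta)+E\big[m\chi_1\,x_1'\Delta\tilde R_1\Delta R_1x_1\big]\\&-m^{-1}E\big[m\chi_1\,m\tilde\chi_1\,(x_1'\Delta\tilde R_1\tilde x_1)(\tilde x_1'\tilde R_1\Delta R_1x_1)\big].\end{aligned}\tag{A.4}$$

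The left side is $(1+o(1))\mathrm{tr}\Delta^2$.

The quadratic form in the third term is $O(\mathrm{tr}\Delta^2)$ in $L^2$. Its mean, given $z_2,\dots,z_m$, is $\mathrm{tr}(R_1a\Delta\tilde R_1\Delta)$. So the second and third terms cancel up to $o(\mathrm{tr}\Delta^2)$.

In the last term, each of the two quadratic forms in $z_1$ is $O(\mathrm{tr}\Delta)=O((m\,\mathrm{tr}\Delta^2)^{1/2})$ in every $L^k$. The bounded factors $m\chi_1$ and $m\tilde\chi_1$ may thus be replaced by $1$, at a cost of $o(\mathrm{tr}\Delta^2)$. The conditional covariance of the two forms is $O(\mathrm{tr}\Delta^2)$ in $L^1$, which is negligible after division by $m$. Their conditional means are

$$c\,\mathrm{tr}(\Delta^2\tilde R_1)\qquad\text{and}\qquad c\,\mathrm{tr}(R_1\Delta\tilde R_1\Delta).$$

Now $\mathrm{tr}(\Delta^2\tilde R_1)/\mathrm{tr}\Delta^2\to1$ in $L^2$, and $c^2\mathrm{tr}\Delta^2=\mathrm{tr}\,a\tilde a\le p$. Therefore (A.4) becomes

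$$\mathrm{tr}\Delta^2=(1-\mathrm{tr}(a\tilde a)/m)\,E\Theta+o(\mathrm{tr}\Delta^2).$$

Together with (A.3), this proves (A.1).

*The root.* Let $y<1$, and put

$$f(\varrho)=(m-p)/\varrho+\mathrm{tr}(I-a)R(\varrho)/\varrho .$$

The first term is strictly decreasing. The second is nonincreasing, since $R(\varrho)/\varrho=(\varrho(I-a)+a^{1/2}Va^{1/2})^{-1}$. Also $0\le\mathrm{tr}(I-a)R(\varrho)\le p$. So $f=1$ has a unique root $\hat r$, which lies in $[m-p,m]$. By the first limit, $f(r)\to1$ in probability. Since $(m-p)|1/r-1/\hat r|\le|f(r)-1|$, we get $\hat r/r\to1$. ∎

### A.2. The $L^q$ bound for the exponential in (3.2)

Let $\zeta_1^*,\dots,\zeta_J^*$ be further independent $N_p(0,I)$ vectors, and put

$$\bar\zeta_j=(a_j/\bar a)^{1/2}\zeta_j+(I-a_j/\bar a)^{1/2}\zeta_j^* .$$

These are again independent $N_p(0,I)$ vectors. So $\bar V=(\bar\zeta_j'\bar\zeta_k/p)_{j,k\le J}$ satisfies $p\bar V\sim W_J(p,I)$. Moreover,

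$$M-I=(\bar ap/N)\,E(\bar V-I\mid\zeta_1,\dots,\zeta_J).$$

The function $\Psi$ is convex and vanishes at $I$, and $\bar ap/N\le1$ for large $n$. Hence $N\Psi(M)\le\bar ap\,E(\Psi(\bar V)\mid\zeta_1,\dots,\zeta_J)$. Choose $q_0>1$ with $\vartheta=q_0\bar a<1$. Jensen's inequality gives

$$E_Q\exp\{q_0N\Psi(M)/2\}\le E\exp\{\vartheta p\Psi(\bar V)/2\}.$$

The density of $\bar V$ is proportional to $(\det\bar V)^{-(J+1)/2}\exp\{-p\Psi(\bar V)/2\}$. So the right side equals $\mathcal I((1-\vartheta)p)/\mathcal I(p)$, where

$$\mathcal I(x)=\int_{\bar V>0}(\det\bar V)^{-(J+1)/2}e^{-x\Psi(\bar V)/2}\,d\bar V=e^{xJ/2}(2/x)^{xJ/2}\,\Gamma_J(x/2)$$

and $\Gamma_J$ is the multivariate gamma function. By Stirling's formula, $\mathcal I(x)\sim C_Jx^{-J(J+1)/4}$. Thus $\exp\{N\Psi(M)/2\}$ is bounded in $L^{q_0}(Q)$ for large $n$.

For the other factor, $I-M^{-1}\le M-I$ gives

$$d'(I-M^{-1})d\le\|Ud\|^2-E_Q\|Ud\|^2.$$

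Under $Q$, the vector $Ud$ is centred normal with covariance $N^{-1}\sum_jd_j^2a_j$. This matrix has operator norm $O(N^{-1/2})$ and Frobenius norm $O(1)$. So $\exp\{d'(I-M^{-1})d/2\}$ is bounded in every $L^k(Q)$ for large $n$. By Hölder's inequality, the exponential in (3.2) is bounded in $L^q(Q)$ for $1<q<q_0$. ∎

## References

Bai, Z. D. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statist. Sinica* **6**, 311-329.

Bai, Z. D. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd Ed. Springer, New York.

Bendat, J. and Sherman, S. (1955). Monotone and convex operator functions. *Trans. Amer. Math. Soc.* **79**, 58-71.

Blanchard, G. and Fermanian, J.-B. (2021). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.

Chen, L. S., Paul, D., Prentice, R. L. and Wang, P. (2011). A regularized Hotelling's $T^2$ test for pathway analysis in proteomic studies. *J. Amer. Statist. Assoc.* **106**, 1345-1360.

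Dempster, A. P. (1958). A high dimensional two sample significance test. *Ann. Math. Statist.* **29**, 995-1010.

Giri, N. and Kiefer, J. (1964). Local and asymptotic minimax properties of multivariate tests. *Ann. Math. Statist.* **35**, 21-35.

Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.* **53**, 217-288.

Kiefer, J. and Schwartz, R. (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. *Ann. Math. Statist.* **36**, 747-770.

Kock, A. B. and Preinerstorfer, D. (2019). Power in high-dimensional testing problems. *Econometrica* **87**, 1055-1069.

Kubo, F. and Ando, T. (1980). Means of positive linear operators. *Math. Ann.* **246**, 205-224.

Li, H., Aue, A. and Paul, D. (2020). High-dimensional general linear hypothesis tests via non-linear spectral shrinkage. *Bernoulli* **26**, 2541-2571.

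Li, H., Aue, A., Paul, D., Peng, J. and Wang, P. (2020). An adaptable generalization of Hotelling's $T^2$ test in high dimension. *Ann. Statist.* **48**, 1815-1847.

Löwner, K. (1934). Über monotone Matrixfunktionen. *Math. Z.* **38**, 177-216.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* **41**, 1204-1231.

Ramdas, A., Reddi, S. J., Póczos, B., Singh, A. and Wasserman, L. (2015). Adaptivity and computation-statistics tradeoffs for kernel and distance based high dimensional two sample testing. arXiv:1508.00655.

Robinson, B. D. and Latimer, V. (2025). Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions. arXiv:2502.02006.

Wang, Pengfei (2026). When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.
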